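# Foregone Conclusions in Bayesian Quantile Regression: The Misspecified Asymmetric Laplace Posterior under Sequential Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With non-random covariates, the asymmetric Laplace density (ALD) gives a consistent posterior for linear quantile regression even when it is not the true error density. We ask how much of this robustness survives when covariates depend on earlier responses. The dimension is fixed, the prior density is bounded and locally bounded away from zero, and the errors have enough mass near the quantile. For bounded covariates, the posterior is consistent if the smallest eigenvalue $\lambda_n$ of the design matrix grows faster than $\log n$. No estimator is consistent at every parameter under growth of order $\log n$ alone. At this boundary misspecification becomes decisive. For a three-parameter model we construct a design, using no knowledge of the parameters or the error law, under which the slope can be estimated consistently but its ALD posterior converges to a prescribed wrong value. The same design works for every i.i.d. error law that has positive density at the quantile and is not an ALD. For ALD errors, $\lambda_n\to\infty$ gives consistency under every bounded design, at almost every parameter. For a class of smooth error densities, we show that the worst-case constant in the convergence rate at almost every parameter is determined by the gap to the Cramér–Rao bound. Designs adapted to the error law produce a similar failure for other convex Lipschitz losses and for least squares.

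**Keywords:** Asymmetric Laplace density, Bayesian quantile regression, Misspecified models, Posterior consistency, Sequential design

## 1 Introduction

Suppose that the $\tau$th conditional quantile of a response $Y_i$ is $X_i^T\beta_0$, where $X_i\in\mathbb R^p$ and $0<\tau<1$. Yu and Moyeed (2001) base Bayesian inference for $\beta_0$ on the working error density

$$\frac{\tau(1-\tau)}{\sigma}\,e^{-\rho(z)/\sigma},\qquad \rho(z)=z\psi(z),\qquad \psi(z)=\tau-I_{(z\le 0)}. \tag{1}$$

We call a law an ALD if it has density (1) for the given $\tau$ and some $\sigma>0$. A prior $\pi(\beta)\,d\beta\,\nu(d\sigma)$ leads to the posterior

$$\Pi_n(d\beta,d\sigma)\ \propto\ \sigma^{-n}\exp\Big\{-\frac1\sigma\sum_{i=1}^n\rho(Y_i-X_i^T\beta)\Big\}\,\pi(\beta)\,d\beta\,\nu(d\sigma). \tag{2}$$

Sriram, Ramamoorthi and Ghosh (2013) proved consistency of (2) for non-random covariates and a wide class of true error laws. Their explanation is that $\beta_0$ minimizes the Kullback–Leibler divergence separately for every observation. Later work obtained the $\sqrt n$ rate (Sriram and Ramamoorthi 2018) and corrected the credible sets (Sriram 2015; Yang, Wang and He 2016), again for independent observations.

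That explanation does not refer to the way in which the covariates are chosen. It suggests that using the ALD should cost nothing in consistency even when, as in a dose-finding trial, $X_n$ depends on earlier responses. We show that this is false, and we measure the cost.

Write $V_n=\sum_{i\le n}X_iX_i^T$ and let $\lambda_n$ be its smallest eigenvalue. Two kinds of result are known for sequential designs.

The first kind holds at every parameter. Lai and Wei (1982) showed that least squares with bounded covariates is consistent if $\lambda_n/\log n\to\infty$, and Chen, Hu and Ying (1999) treated quasi-likelihood estimators. Lai and Wei also gave a counterexample with $\lambda_n$ of order $\log n$. Its covariates are computed from the unobserved errors, so running it requires knowledge of $\beta_0$.

The second kind holds at almost every parameter and descends from Doob (1949). If the likelihood is correct, then $\lambda_n\to\infty$ is enough. This was shown for normal errors by Sternby (1977) and Rootzén and Sternby (1984), and for log-concave errors by Hu (1996). It is a basic tool in adaptive control (Kumar 1990). The exceptional set can be non-empty (Nassiri-Toussi and Ren 1994), but it is null. In particular, a Bayesian with the correct likelihood cannot be led to a foregone conclusion (compare Kadane, Schervish and Seidenfeld 1996).

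We prove that the ALD posterior has the first kind of guarantee. For i.i.d. errors with positive density at the quantile and $p\ge2$, it has the second kind **if and only if the errors really are ALD**. Otherwise, in a three-parameter model, an experimenter who knows neither $\beta_0$ nor the error law can choose the limit of the posterior for the slope in advance. To our knowledge these results are new.

The failure differs from familiar ones. The model does not grow in complexity, as it does in Grünwald and van Ommen (2017). The Kullback–Leibler minimizer does not move with the actions, as it does in Esponda and Pouzo (2016). The cause is inefficiency. Under a wrong likelihood, the working score is correlated with a statistic that can be computed without knowing $\beta_0$. We feed this statistic into the recursion of Lai and Wei in place of the errors. Its existence follows from an ALD version of the characterization of the normal law by Kagan, Linnik and Rao (1965).

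Section 2 states the assumptions and main results, and section 3 gives applications. Section 4 contains the proofs. Section 5 treats other working likelihoods, and section 6 concludes.

## 2 Assumptions and Main Results

There is a filtration $(\mathcal F_n)$ such that $X_n$ is $\mathcal F_{n-1}$-measurable and $Y_n$ is $\mathcal F_n$-measurable. Put $Z_n=Y_n-X_n^T\beta_0$ and $\|t\|_n^2=t^TV_nt$. The Euclidean norm is $|\cdot|$. Consistency means that $\Pi_n(|\beta-\beta_0|>\epsilon)\to0$ for every $\epsilon>0$.

The first assumption concerns the prior. It allows a flat prior for $\beta$, and either a fixed or a random scale.

**Assumption 1.** The possibly improper density $\pi$ is bounded, and is bounded away from zero on compact sets. The probability measure $\nu$ is supported on an interval $[\sigma_1,\sigma_2]\subset(0,\infty)$.

The posterior is then proper once $V_n$ is nonsingular. The next assumption is the conditional form of assumption 3(ii) of Sriram et al. (2013). It requires no moments.

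**Assumption 2.** There are constants $C,\Delta_0>0$ such that, almost surely, for all $n$ and $0<\Delta\le\Delta_0$,
$$P(Z_n\le0\mid\mathcal F_{n-1})=\tau,\quad P(0<Z_n<\Delta\mid\mathcal F_{n-1})\ge C\Delta,\quad P(-\Delta<Z_n<0\mid\mathcal F_{n-1})\ge C\Delta .$$

Let $a_n=\log(n+\operatorname{tr}V_n)$ and $h_n=\max_{i\le n}X_i^TV_n^{-1}X_i$. Define the events
$$\mathcal E=\{\sup_n|X_n|<\infty,\ \lambda_n\to\infty\},\qquad \mathcal E_{\log}=\{\sup_n|X_n|<\infty,\ \lambda_n/\log n\to\infty\}.$$

**Theorem 1.** *Let assumptions 1 and 2 hold. There is a constant $M=M(p,C,\sigma_2)$ such that, almost surely on $\{h_na_n\to0\}$,*
$$\Pi_n\big(\|\beta-\beta_0\|_n^2>Ma_n\big)\to0$$
*and the posterior is consistent. This event contains $\mathcal E_{\log}$.*

The remaining results compare different values of $\beta_0$ under one design. A **design** is a sequence of measurable rules giving $X_n$ as a function of $Y_1,\dots,Y_{n-1}$ and of an auxiliary random variable independent of the errors. The rules are the same for all $\beta_0$. "Almost every $\beta_0$" refers to Lebesgue measure.

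**Assumption 3.** The errors are i.i.d. with distribution function $F$, where $F(0)=\tau$ and $f_0=F'(0)$ exists, is finite and is positive.

Assumption 3 implies assumption 2. We first record that no other method can do without the growth condition in $\mathcal E_{\log}$. Related finite-sample lower bounds are due to Khamaru et al. (2021) and Lattimore (2023).

**Proposition 1.** *Let $p=2$ and let the errors be i.i.d. normal with variance one and $\tau$th quantile zero. For every $M>0$ there is a design under which no estimator converges to $\beta_0$ almost surely on $\mathcal E\cap\{\liminf\lambda_n/\log n\ge M\}$ for every $\beta_0$.*

Our other constructions use the **dose model**. Subject $i$ is treated at a site $w_i\in\{1,\dots,p-1\}$ with a dose $x_i\in[0,1]$, and
$$X_i^T\beta=\alpha_{w_i}+\theta x_i,\qquad \beta=(\alpha_1,\dots,\alpha_{p-1},\theta). \tag{3}$$
The true slope is $\theta_0$. With two sites, (3) is a regression on an intercept, one binary covariate and one continuous covariate.

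**Theorem 2.** *Let assumptions 1 and 3 hold.*

*(a) Let $B:\mathbb R\to\mathbb R$ be continuous. There is a design for the dose model with two sites, depending only on $\tau$ and $B$, with the following properties.*

- *For every $F$ and $\beta_0$, the event $\mathcal E$ has probability one, and a difference of two sample quantiles converges almost surely to $\theta_0$.*
- *For every $F$ that is not an ALD and every $\beta_0$ with $B(\theta_0)\ne\theta_0$, almost surely,*
$$\Pi_n\big(|\theta-B(\theta_0)|>\epsilon\big)\to0\quad\text{for all }\epsilon>0 .$$
*In this case $\liminf\lambda_n/\log n\ge c_F\,(B(\theta_0)-\theta_0)^{-2}$, where $c_F>0$ depends only on $F$.*

*(b) Suppose that $F$ is an ALD, with any scale. For every $p$, every design and almost every $\beta_0$, the posterior is consistent almost surely on $\mathcal E$.*

Taking $B\equiv0$ in (a) makes the posterior conclude that the dose has no effect, whatever non-zero effect it has. Taking $B(\theta)=-\theta$ reverses the sign of the effect.

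Misspecification also has a cost on $\mathcal E_{\log}$, where the posterior is consistent. We compute this cost under a smoothness condition that holds, for example, for normal, logistic and Student errors.

**Assumption 4.** $F$ has a positive, continuously differentiable density $f$. For some $\kappa>0$, the score $\ell=-f'/f$ satisfies $\ell(z)-\ell(z')\le\kappa(z-z')$ whenever $z>z'$.

Let $J=E\ell(Z_1)^2$ be the Fisher information. Let $v=\tau(1-\tau)/f_0^2$ be the asymptotic variance of the sample quantile. Define
$$R_n=\frac1{\log n}\int\|\beta-\beta_0\|_n^2\,d\Pi_n .$$

**Theorem 3.** *Let $p\ge2$ and let assumptions 1 and 3 hold.*

*(a) For every design and every $\beta_0$, almost surely on $\mathcal E_{\log}$,*
$$\limsup R_n\le(p-1)v .$$
*For each given $\beta_0$ there is a design under which $\mathcal E_{\log}$ holds and $R_n\to(p-1)v$, almost surely.*

*(b) Let assumption 4 also hold. For every design and almost every $\beta_0$, almost surely on $\mathcal E_{\log}$,*
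$$\limsup R_n\le(p-1)\big(v-J^{-1}\big).$$
*For each $\epsilon>0$ there is a design, depending on $F$, under which for every $\beta_0$, almost surely, $\mathcal E_{\log}$ holds and $R_n$ converges to a constant that is at least $(p-1)(v-J^{-1})-\epsilon$.*

Thus a design tailored to $\beta_0$ can exploit the whole asymptotic variance. A design that must work for a set of parameters of positive measure can exploit exactly the excess over the Cramér–Rao bound.

## 3 Applications

### 3.1 Fixed designs and forced exploration

The covariate assumptions of Sriram et al. (2013) give bounded covariates and $\liminf\lambda_n/n>0$. For priors satisfying assumption 1, theorem 1 gives the rate $\sqrt{\log n/n}$ of their corrected theorem 2(b), now almost surely and without moment conditions.

Next consider simple regression on a bounded dose. Suppose that each of two fixed, distinct doses is given to at least $m_n$ of the first $n$ subjects, where $m_n/\log n\to\infty$. Then $\lambda_n$ is at least a constant multiple of $m_n$. The posterior is therefore consistent however the other doses are chosen.

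### 3.2 Normal errors and cohorts of three

The designs in theorems 2 and 3 treat subjects in cohorts and move the dose by the rule
$$x_1=\tfrac12,\qquad x_{k+1}=\begin{cases}x_k+d_k/k,&\text{if this lies in }[0,1],\\ 1/2,&\text{otherwise.}\end{cases} \tag{4}$$
Here $k$ indexes cohorts, and $d_k$ is computed from the responses seen so far.

For a simple example take one site, $\tau=1/2$, standard normal errors and cohorts of three. Let $d_k$ be the mean minus the median of the responses in cohort $k$. Let $e_k$ be the sum of $\psi(Z_i)$ over that cohort. With $\phi$ and $\Phi$ the standard normal density and distribution function,
$$Ed_k^2=\frac23-\frac{\sqrt3}{\pi},\qquad E(d_ke_k)=\phi(0)-6\int_0^\infty\Phi(z)\{1-\Phi(z)\}^2dz\approx-0.051 .$$
By lemmas 5 and 6 below, the posterior of the slope converges, for every $\beta_0$, to
$$\theta_0-\frac{E(d_ke_k)}{3\phi(0)\,Ed_k^2}\approx\theta_0+0.37 .$$
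Since $d_k$ is independent of the sum of the errors in its cohort, lemma 5 also shows that the least squares slope from the same data converges to $\theta_0$.

### 3.3 Sandwich credible sets

For i.i.d. errors, the sandwich correction aims at ellipsoids with covariance $vV_n^{-1}$ around the posterior mean $\bar\beta_n$. Under assumption 4 we have $v>J^{-1}$, because the discontinuous function $\psi$ is not a multiple of $\ell$. Under the design in theorem 3(b) with small $\epsilon$, lemma 2 shows that $\|\bar\beta_n-\beta_0\|_n^2/\log n$ has a positive limit. Hence such an ellipsoid of any fixed level eventually excludes $\beta_0$, almost surely and for every $\beta_0$, although the posterior is consistent.

## 4 Details of the Proof of the Main Results

We write $t=\beta-\beta_0$ and
$$r(z,u)=\rho(z-u)-\rho(z)+u\psi(z),\qquad S_n=\sum_{i\le n}X_i\psi(Z_i),$$
$$L_n(t)=\sum_{i\le n}\{\rho(Z_i)-\rho(Z_i-X_i^Tt)\}=t^TS_n-\sum_{i\le n}r(Z_i,X_i^Tt).$$
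The function $L_n$ is concave, and $0\le r(z,u)\le2|u|$. Given $\sigma$, the posterior density of $t$ is proportional to $\pi(\beta_0+t)e^{L_n(t)/\sigma}$. All our bounds on it are uniform over $\sigma\in[\sigma_1,\sigma_2]$, so they carry over to $\Pi_n$.

Put $\|s\|_{n*}^2=s^TV_n^{-1}s$. Under assumption 3, put $\hat t_n=V_n^{-1}S_n/f_0$. The letters $K$ and $c$ denote positive constants that may change from line to line. In pathwise arguments they may depend on the path. We often use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $y$ with probability at most $1/y$.

**Lemma 1.** *Let $\xi(z,u)$ be Lipschitz in $u$, uniformly in $z$. Suppose that $\int e^{\xi(z,u)}P(Z_n\in dz\mid\mathcal F_{n-1})\le1$ for all $n$ and $u$. Then, almost surely, for all large $n$,*
$$\sup_{|t|\le n}\sum_{i\le n}\xi(Z_i,X_i^Tt)\le(2p+3)a_n .$$

*Proof.* For each integer $N$, take a $1/N$-net of the ball of radius $N$ with at most $(3N^2)^p$ points. By Ville's inequality, the probability that the sum exceeds $(2p+2)\log N$ at some net point and some $n$ is at most $3^pN^{-2}$. Almost surely this happens for only finitely many $N$. Take $N=\lceil n+\operatorname{tr}V_n\rceil$. Since $\sum_{i\le n}|X_i|\le N$, moving $t$ to the net changes the sum by at most the Lipschitz constant. □

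The next lemma locates the posterior, including cases in which it is inconsistent.

**Lemma 2.** *Let assumptions 1 and 3 hold. Consider the event on which*

*(i) $\sup|X_n|<\infty$ and $\liminf\lambda_n/\log n>0$;*

*(ii) $\|\hat t_n\|_n^2=O(\log n)$;*

*(iii) for all $A,\eta>0$, $\ \sup_{\|t\|_n^2\le A\log n}\#\{i\le n:|X_i^Tt|>\eta\}=o(\log n)$.*

*Almost surely on this event, $\int\|t-\hat t_n\|_n^2\,d\Pi_n=o(\log n)$. In particular, $R_n=\|\hat t_n\|_n^2/\log n+o(1)$.*

*Proof.* As $u\to0$,
$$Er(Z_1,u)=-\int_0^uE\psi(Z_1-s)\,ds=\tfrac12f_0u^2+o(u^2),\qquad Er(Z_1,u)^2\le2|u|\,Er(Z_1,u)=O(|u|^3).$$
Fix $\epsilon>0$ and put $b=(2p+3)/\epsilon$. Since $e^y\le1+y+y^2$ for $|y|\le1$, there is an $\eta>0$ such that, for both signs,
$$E\exp\big[b\{\pm(r(Z_1,u)-\tfrac12f_0u^2)-\epsilon u^2\}\big]\le1,\qquad|u|\le\eta .$$
Let $\bar u_i$ be $X_i^Tt$ truncated to $[-\eta,\eta]$. Lemma 1 gives, for all large $n$ and all $|t|\le n$,
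$$\Big|\sum_{i\le n}\{r(Z_i,\bar u_i)-\tfrac12f_0\bar u_i^2\}\Big|\le\epsilon\|t\|_n^2+\epsilon a_n .$$
By (i), $a_n\sim\log n$, and $t$ and $X_i^Tt$ are bounded on $\{\|t\|_n^2\le A\log n\}$. By (iii), removing the truncation changes the sum by $o(\log n)$ there. As $\epsilon$ is arbitrary, for every $A$,
$$\sup_{\|t\|_n^2\le A\log n}\big|L_n(t)-t^TS_n+\tfrac12f_0\|t\|_n^2\big|=o(\log n). \tag{5}$$

Now let $r_n^2=\epsilon\log n$. By (ii) and (5), for large $n$ we have $L_n(t)-L_n(\hat t_n)\le-f_0r_n^2/3$ on the sphere $\|t-\hat t_n\|_n=r_n$. By concavity,
$$L_n(t)-L_n(\hat t_n)\le-f_0r_n\|t-\hat t_n\|_n/3$$
outside the sphere. Hence the integral of $\|t-\hat t_n\|_n^2\,\pi(\beta_0+t)\,e^{\{L_n(t)-L_n(\hat t_n)\}/\sigma}$ over the outside is at most $K(\det V_n)^{-1/2}n^{-f_0\epsilon/(6\sigma_2)}$.

By (5), the region $\|t-\hat t_n\|_n\le1$ contributes at least $(\det V_n)^{-1/2}n^{-o(1)}$ to the corresponding normalizing integral. The posterior second moment is therefore at most $\epsilon\log n+o(1)$. □

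The next proof uses the method of mixtures (de la Peña, Klass and Lai 2004). Mixing over scales gives the factor $p-1$ in place of $p$.

**Lemma 3.** *Let the errors be i.i.d. Suppose that $g(Z_1)$ has mean zero and a finite moment generating function near zero. Then, almost surely on $\mathcal E_{\log}$,*
$$\limsup\frac1{\log n}\Big\|\sum_{i\le n}X_ig(Z_i)\Big\|_{n*}^2\le(p-1)\operatorname{Var}g(Z_1).$$

*Proof.* Fix $s^2>\operatorname{Var}g(Z_1)$. Choose $\eta$ so that $Ee^{ug(Z_1)}\le e^{s^2u^2/2}$ for $|u|\le\eta$, and define $\bar u_i$ as above. Let $\mu_j$ be uniform on the ball of radius $2^{-j}$. Then
$$M_n=\sum_{j\ge1}j^{-2}\int\exp\Big[\sum_{i\le n}\{\bar u_ig(Z_i)-\tfrac12s^2\bar u_i^2\}\Big]\mu_j(dt)$$
is a nonnegative supermartingale, so it is almost surely bounded.

Put $U_n=\sum_{i\le n}X_ig(Z_i)$. Suppose that $\|U_n\|_{n*}^2\ge q\log n$ for infinitely many $n$, where $q>0$. For such $n$ consider the half-ellipsoid
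$$\{t_n^*+t:\ \|t\|_n\le1,\ t^TU_n\ge0\},\qquad t_n^*=\frac{\sqrt{q\log n}}{s^2}\,\frac{V_n^{-1}U_n}{\|U_n\|_{n*}} .$$
It lies in a ball about zero of radius $K\sqrt{\log n/\lambda_n}\to0$. The truncation is thus eventually inactive on it, and the exponent there is at least $q\log n/(2s^2)-O(\sqrt{\log n})$.

Choose $j=O(\log n)$ so that $2^{-j}$ lies between this radius and its double. The $\mu_j$-measure of the half-ellipsoid is at least
$$c\,(\lambda_n^p/\det V_n)^{1/2}(\log n)^{-p/2}\ge n^{-(p-1)/2-o(1)},$$
because $\det V_n\le\lambda_n(Kn)^{p-1}$. Boundedness of $M_n$ forces $q\le(p-1)s^2$. □

For the true score, much more is true at almost every parameter. The idea of averaging over the parameter to neutralize a sequential design is used by Sternby (1977) and Woodroofe (1989).

**Lemma 4.** *Let assumptions 3 and 4 hold. Then $Ee^{u\ell(Z_1)}\le e^{\kappa u^2/2}$ for all $u$, $E\ell(Z_1)=0$, and $E\psi(Z_1)\ell(Z_1)=f_0$. For every design and almost every $\beta_0$, almost surely on $\mathcal E$,*
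$$\Big\|\sum_{i\le n}X_i\ell(Z_i)\Big\|_{n*}^2=O(\log\log n).$$

*Proof.* Assumption 4 gives
$$f(z-u)\ge f(z)\exp\{u\ell(z)-\kappa u^2/2\}. \tag{6}$$
Integrating over $z$ proves the first assertion, which implies $E\ell(Z_1)=0$. Also $E\psi(Z_1)\ell(Z_1)=\int_{-\infty}^0f'=f_0$.

Draw $\beta_0$ from $N(0,I_p)$, and regard the auxiliary variable of the design as part of the data. The conditional density of $\beta_0$ given the data at time $n$ is $q_n(b)\propto e^{-|b|^2/2}\prod_{i\le n}f(Y_i-X_i^Tb)$. Put
$$W_n=I_p+\kappa V_n,\qquad U_n=\sum_{i\le n}X_i\ell(Z_i)-\beta_0 .$$
By (6), $q_n(\beta_0+t)\ge q_n(\beta_0)\exp(t^TU_n-t^TW_nt/2)$. Therefore
$$E(e^{t^TU_n}\mid\text{data at time }n)\le e^{t^TW_nt/2}\quad\text{for all }t.$$
The matrix $W_n$ is a function of the data, so we may integrate $t$ against $N(0,W_n^{-1}/2)$. This gives
$$E\{\exp(U_n^TW_n^{-1}U_n/4)\mid\text{data at time }n\}\le2^{p/2}. \tag{7}$$

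Let $N_k$ be the first $n$ with $\det W_n\ge2^k$. The event $\{N_k=n\}$ is determined by the data at time $n$. By (7) and the Borel–Cantelli lemma, $U_{N_k}^TW_{N_k}^{-1}U_{N_k}\le8\log k$ for all large $k$ with $N_k<\infty$.

For $N_k\le n<N_{k+1}$, the eigenvalues of $W_{N_k}^{-1}W_n$ are at least one and have product less than two. Hence
$$\kappa\sum_{N_k<i<N_{k+1}}X_iX_i^T\preceq W_{N_k}.$$
Whether $i$ belongs to this range is known before $Z_i$ is drawn. By the first assertion and Ville's inequality, each coordinate of $W_{N_k}^{-1/2}(U_n-U_{N_k})$ stays within $\pm2\sqrt{\log k}$ throughout the range, except with probability $2k^{-2}$.

It follows that $U_n^TW_n^{-1}U_n=O(\log k)$, where $k=\lfloor\log_2\det W_n\rfloor$. On $\mathcal E$ we have $k=O(\log n)$, $\|\beta_0\|_{n*}\to0$, and eventually $W_n\preceq(\kappa+1)V_n$. Fubini's theorem completes the proof. □

We next analyse the dose rule. This extends the calculation in the counterexample of Lai and Wei (1982). Put $b_k=\log\log(k+15)$.

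**Lemma 5.** *Let $d_k$ and $e_k$ be martingale differences for a filtration $(\mathcal G_k)$, with $E(d_k^4+e_k^4\mid\mathcal G_{k-1})\le Kb_k^4$ for a non-random $K$. Let $x_k$ follow (4), or the unrestricted recursion $x_{k+1}=x_k+d_k/k$. Let $\bar x_k$ be the mean of $x_1,\dots,x_k$. Almost surely, $x_k$ converges, $x_{k+1}-\bar x_k=O(k^{-1/3})$, and*
$$A_k:=\sum_{j\le k}(x_j-\bar x_k)^2=\sum_{j\le k}\frac{E(d_j^2\mid\mathcal G_{j-1})}{j}+o(\log k),$$
$$G_k:=\sum_{j\le k}(x_j-\bar x_k)e_j=-\sum_{j\le k}\frac{E(d_je_j\mid\mathcal G_{j-1})}{j}+o(\log k).$$

*Proof.* The martingale $\sum d_k/k$ is bounded in $L^2$, so it converges. Thus (4) resets the dose only finitely often, and $x_k$ converges. Shifting all doses by a constant and altering finitely many of them changes $A_k$ and $G_k$ by $O(1)$, and $x_{k+1}-\bar x_k$ by $O(1/k)$. We may therefore work with the unrestricted recursion.

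Put $P_k=\sum_{j\le k}d_j$ and $Q_k=\sum_{j\le k}e_j$. Burkholder's inequality gives $E\max_{k\le2^l}(P_k^4+Q_k^4)\le K4^l(\log l)^4$ for $l\ge2$. By Markov's inequality and the Borel–Cantelli lemma,
$$|P_k|+|Q_k|=O\big(k^{1/2}(\log k)^{1/3}\big). \tag{8}$$
The recursion gives $x_{k+1}-\bar x_k=P_k/k$. The updating formulas for centred sums of products then yield
$$A_k=\sum_{j<k}\frac{P_j^2}{j(j+1)},\qquad G_k=\sum_{j\le k}\frac{P_{j-1}e_j}{j}-\sum_{j<k}\frac{P_jQ_j}{j(j+1)} .$$
Summation by parts gives
$$\sum_{j<k}\frac{P_jQ_j}{j(j+1)}=\sum_{j\le k}\frac{d_je_j+P_{j-1}e_j+Q_{j-1}d_j}{j}-\frac{P_kQ_k}{k}.$$
The last term is $o(\log k)$ by (8).

Let $m_j$ be any of $d_je_j-E(d_je_j\mid\mathcal G_{j-1})$, $P_{j-1}e_j$ and $Q_{j-1}d_j$. These are martingale differences with $Em_j^2\le Kjb_j^4$. Hence $\sum_{j\ge2}m_j/(j\log j)$ converges, and Kronecker's lemma gives $\sum_{j\le k}m_j/j=o(\log k)$. This proves the formula for $G_k$. The same summation by parts with $e_j=d_j$ proves the formula for $A_k$. □

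In the dose model, let $n_w$, $\bar x_w$ and $\Psi_w$ be the sample size, the mean dose and the sum of the $\psi(Z_i)$ at site $w$ after $n$ observations. Put
$$S_{xx}=\sum_{i\le n}(x_i-\bar x_{w_i})^2,\qquad S_{x\psi}=\sum_{i\le n}(x_i-\bar x_{w_i})\psi(Z_i).$$

**Lemma 6.** *Let assumptions 1 and 3 hold, and let the sites follow a fixed schedule with $\liminf n_w/n>0$. For large $n$, $cS_{xx}\le\lambda_n\le S_{xx}$, where $c$ depends only on the schedule.*

*Suppose further that $\liminf S_{xx}/\log n>0$ and $S_{x\psi}^2/S_{xx}=O(\log n)$. Suppose also that the doses at each site converge after deletion of a set of indices containing $o(\log n)$ of the first $n$. Then, almost surely,*
$$\int\Big(\theta-\theta_0-\frac{S_{x\psi}}{f_0S_{xx}}\Big)^2d\Pi_n\to0,\qquad R_n=\frac{S_{x\psi}^2}{f_0^2S_{xx}\log n}+o(1).$$

*Proof.* Write $t=(t_1,\dots,t_{p-1},t_x)$ and $y_w=t_w+t_x\bar x_w$. Then
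$$\|t\|_n^2=\sum_wn_wy_w^2+S_{xx}t_x^2,\qquad t^TS_n=\sum_w\Psi_wy_w+S_{x\psi}t_x .$$
The change of coordinates has a uniformly bounded inverse, and $S_{xx}\le n$. This gives the lower bound on $\lambda_n$. Taking all $y_w=0$ gives the upper bound.

The slope coordinate of $\hat t_n$ is $S_{x\psi}/(f_0S_{xx})$. By the law of the iterated logarithm,
$$f_0^2\|\hat t_n\|_n^2=\sum_w\Psi_w^2/n_w+S_{x\psi}^2/S_{xx}=S_{x\psi}^2/S_{xx}+O(\log\log n).$$
If $\|t\|_n^2\le A\log n$, then $t_x$ is bounded and every $y_w$ tends to zero uniformly. Since $X_i^Tt=y_{w_i}+t_x(x_i-\bar x_{w_i})$, the inequality $|X_i^Tt|>\eta$ can hold only at the deleted indices and boundedly many others. Lemma 2 now gives both conclusions. □

Consider a cohort of $m$ subjects with the same covariate. Put
$$e=\sum_{j\le m}\psi(Z_j),\qquad D=(Z_1-Z_m,\dots,Z_{m-1}-Z_m),\qquad s_m^2=\operatorname{Var}E(e\mid D).$$
The vector $D$ is observable, since it is also the vector of differences of the responses. Part (b) of the next lemma is akin to the efficiency of the Pitman estimator (Port and Stone 1974).

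**Lemma 7.** *Let assumption 3 hold.*

*(a) If $s_3=0$, then $F$ is an ALD.*

*(b) Under assumption 4, $\liminf_{m\to\infty}s_m^2/m\ge\tau(1-\tau)-f_0^2/J$.*

*Proof.* (a) Let $\varphi(u)=Ee^{iuZ_1}$ and $\chi(u)=E\psi(Z_1)e^{iuZ_1}$. When $u_1+\dots+u_m=0$, the variable $\exp(i\sum u_jZ_j)$ is a function of $D$. So $s_m=0$ implies
$$\sum_{j\le m}\chi(u_j)\prod_{l\ne j}\varphi(u_l)=0\qquad\text{whenever }u_1+\dots+u_m=0. \tag{9}$$
Take $m=3$. Near zero, (9) says that the continuous function $\chi/\varphi$ is odd and additive. It therefore equals $\zeta u$ there, for some $\zeta\in\mathbb C$. Define the closed set $N=\{u:\chi(u)=\zeta u\varphi(u)\}$. By (9), if $u_1,u_2\in N$ and $\varphi(u_1)\varphi(u_2)\ne0$, then $-u_1-u_2\in N$.

Suppose that $(-T,T)\subset N$. If $\varphi$ vanished on a subinterval, so would $\chi$, and hence so would
$$\chi(u)+(1-\tau)\varphi(u)=E\{e^{iuZ_1}I_{(Z_1>0)}\}.$$
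This function is analytic in the upper half-plane and continuous up to the real axis. By Schwarz reflection it would vanish identically, whereas its value at zero is $1-\tau$. Thus $\varphi\neq0$ on a dense subset of $(-T,T)$, and $(-2T,2T)\subset N$. It follows that $N=\mathbb R$.

Since $\psi(Z_1)$ is not almost surely zero, $\zeta\ne0$. Uniqueness of Fourier transforms now shows that the distributional derivative of the measure $dF$ is a non-zero multiple of $\psi\,dF$. Hence $F$ has an absolutely continuous density $f$, with $f'$ a constant multiple of $\psi f$. The only such probability densities are proportional to $e^{-\rho/\sigma_0}$ with $\sigma_0>0$.

(b) Put $\xi=\psi-(f_0/J)\ell$. By lemma 4, $\xi$ is orthogonal in $L^2(F)$ to $1$ and $\ell$, and
$$E\xi^2=E\xi\psi=\tau(1-\tau)-f_0^2/J. \tag{10}$$
The span of $1$ and $C_c^\infty(\mathbb R)$ is dense in $L^2(F)$. We can therefore approximate $\xi$ by functions $g$ in this span that satisfy $Eg=Eg\ell=0$. Integration by parts gives $Eg'=0$.

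Let $T_m=O_P(m^{-1/2})$ be the sample $\tau$th quantile of the errors in the cohort. Then $H_m=m^{-1/2}\sum_jg(Z_j-T_m)$ is a function of $D$. Taylor's formula gives $H_m=m^{-1/2}\sum_jg(Z_j)+o_P(1)$. Thus $(e/\sqrt m,H_m)$ converges in law to a centred normal pair $(N_1,N_2)$ with the covariance matrix of $(\psi,g)$.

For a truncation $\omega$ of the identity function, the Cauchy–Schwarz inequality and uniform integrability give
$$\frac{s_m}{\sqrt m}\ge\frac{E\{e\,\omega(H_m)\}}{\sqrt m\,\{E\omega(H_m)^2\}^{1/2}}\longrightarrow\frac{E\{N_1\omega(N_2)\}}{\{E\omega(N_2)^2\}^{1/2}} .$$
Remove the truncation, let $g\to\xi$, and apply (10). □

The last lemma shows that $L_n$ becomes curved in every direction as soon as $\lambda_n\to\infty$.

**Lemma 8.** *Let assumption 3 hold and let $0<\delta\le1$. Almost surely on $\mathcal E$,*
$$\Gamma_n(\delta):=\inf_{|u|=\delta}\{-L_n(u)-L_n(-u)\}\to\infty .$$

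*Proof.* We have $-L_n(u)-L_n(-u)=\sum_{i\le n}k_i$, where $k_i=(|X_i^Tu|-|Z_i|)_+$. Work on the event $\sup|X_i|\le M$, for an integer $M$.

For each $j\ge1$, take a $2^{-j}/M$-net of the sphere $|u|=\delta$ with at most $K2^{jp}$ points. For a net point $u'$, let $N_n$ count the $i\le n$ with $|X_i^Tu'|\ge3\cdot2^{-j}$. Let $H_n$ count those among them with $|Z_i|\le2^{-j}$. For some $c>0$ we have $P(|Z_1|\le2^{-j})\ge2c2^{-j}$ for all $j$. Hence $\exp(c2^{-j}N_n-H_n)$ is a supermartingale.

By Ville's inequality and the Borel–Cantelli lemma, there is a random $j_0$ such that $H_n\ge c2^{-j}N_n-(p+1)j$ for all $j\ge j_0$, all net points and all $n$. Comparing $u$ with its nearest net point gives
$$\#\{i\le n:k_i\ge2^{-j}\}\ge c2^{-j}\,\#\{i\le n:|X_i^Tu|\ge4\cdot2^{-j}\}-(p+1)j .$$
Multiply by $2^{-j}$ and sum over $j\ge j_0$. Since $|X_i^Tu|\le M$, we obtain, uniformly in $u$,
$$2\sum_{i\le n}k_i\ge c\sum_{i\le n}\min\{(X_i^Tu)^2/64,\ 4^{-j_0}\}-K\ge c'\delta^2\lambda_n-K,$$
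where $c'>0$ depends on the path. □

We now prove the results of section 2.

**Proof of theorem 1.** As $z$ varies, $\rho(z)-\rho(z-u)$ ranges over an interval of length $|u|$. By assumption 2, its conditional mean at $z=Z_n$ is at most $-Cu^2/2$ when $|u|\le\Delta_0$. By Hoeffding's lemma, lemma 1 applies to
$$\xi(z,u)=2C\{\rho(z)-\rho(z-\bar u)\}+C^2\bar u^2/2,$$
where $\bar u$ is $u$ truncated to $[-\Delta_0,\Delta_0]$. This is a conditional version of the fractional moment bound in lemma 4 of Sriram et al. (2013).

Work on $\{h_na_n\to0\}$, and let $V_{n_0}$ be nonsingular. For $n\ge n_0$,
$$\lambda_{n_0}/\lambda_n\le\operatorname{tr}(V_n^{-1}V_{n_0})\le n_0h_n,$$
so $a_n/\lambda_n\to0$. Put $r_n^2=Ma_n$. On the sphere $\|t\|_n=r_n$, both $|t|$ and $\max_i|X_i^Tt|$ tend to zero uniformly, so the truncation is eventually inactive. If $M\ge4(2p+3)/C^2$, lemma 1 gives $L_n(t)\le-Cr_n^2/8$ on the sphere. By concavity, $L_n(t)\le-Cr_n\|t\|_n/8$ outside it.

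The integral of $\pi(\beta_0+t)e^{L_n(t)/\sigma}$ over the outside is thus at most $K(\det V_n)^{-1/2}e^{-CMa_n/(16\sigma_2)}$. Since $|L_n(t)|\le\sqrt n\,\|t\|_n$, the integral over $\|t\|_n\le n^{-1/2}$ is at least $c(\det V_n)^{-1/2}n^{-p/2}$. The ratio tends to zero if also $M>8p\sigma_2/C$.

Consistency follows from $a_n/\lambda_n\to0$. On $\mathcal E_{\log}$ we have $h_n\le K/\lambda_n$ and $a_n\sim\log n$, which proves the last assertion. □

**Proof of proposition 1.** After adding a known constant to the responses, the model is $Y_n=\alpha+\theta x_n+\varepsilon_n$ with standard normal $\varepsilon_n$. Put $\delta=(2M)^{-1/2}$ and use the Robbins–Monro rule
$$x_1=0,\qquad x_{n+1}=x_n-\frac{Y_n}{\delta(n+1)} .$$
Let $P_0$ be the law of the data when $\alpha=\theta=0$. Under $P_0$ the $Y_n$ are i.i.d. standard normal.

Let $Q$ be the law of the data when $\theta=\delta$ and $\alpha\sim N(0,1)$. By induction, the conditional law of $\alpha$ after $n$ observations is $N(-\delta x_{n+1},1/(n+1))$. So under $Q$ the $Y_n$ are independent $N(0,1+1/n)$. Since $\sum n^{-2}<\infty$, Kakutani's theorem shows that $P_0$ and $Q$ have the same null sets.

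Under $P_0$, lemma 5 gives $\det V_n\sim n\delta^{-2}\log n$. Also $\operatorname{tr}V_n\sim n(1+x_\infty^2)$, where $x_\infty=\lim x_n$ is a centred normal variable. Hence $\lambda_n/\log n\to2M/(1+x_\infty^2)$, and the event in the proposition has positive probability. On that event the estimated slope would have to tend to $0$ almost surely under $P_0$, and to $\delta$ almost surely under $Q$. This is impossible. □

**Proof of theorem 2(a).**

*The schedule.* In round $k$, treat three subjects at site 1 with dose $x_k$, and three control subjects at site 2 with dose $0$. In rounds $k=2^{j^2}$, $j\ge1$, treat one extra subject at site 2 with dose $1$. The number $m_k$ of extra subjects tends to infinity and is $o(\log k)$.

Let $(D_k,e_k)$ and $(D_k',e_k')$ be the pairs $(D,e)$ for the two cohorts of round $k$. All these pairs are i.i.d. Let $\mathcal G_k$ be generated by the errors of the first $k$ rounds.

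*The quantities to be learned.* Define
$$g(y)=E\{e\exp(-|y-D|^2)\},\qquad\gamma=E\{e\,g(D)\},\qquad s^2=2\operatorname{Var}g(D).$$
The number $\gamma$ is the average of $|E\{e\exp(i\omega^TD)\}|^2$ over $\omega\sim N(0,2I_2)$. It vanishes only if $E(e\mid D)=0$. By lemma 7(a), if $F$ is not an ALD then $\gamma>0$, and consequently $s^2>0$.

*Their estimates.* All estimates with index $k$ use only the rounds before $k$. Let $\hat F_k$ be the empirical distribution function of the control responses, and let $\hat q_k$ be its $\tau$th quantile. By the Dvoretzky–Kiefer–Wolfowitz inequality and assumption 3, both have error $O(\sqrt{\log k/k})$ almost surely. Therefore
$$\hat f_k=\tfrac12k^{1/4}\{\hat F_k(\hat q_k+k^{-1/4})-\hat F_k(\hat q_k-k^{-1/4})\}\to f_0 .$$
Let $\tilde\theta_k$ be the sample $\tau$th quantile of the responses of the extra subjects, minus $\hat q_k$. Then $\tilde\theta_k\to\theta_0$ almost surely.

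Let $\hat e_{lk}$ be the sum of $\psi(Y_i-\hat q_k)$ over control cohort $l$. Since $F$ is continuous at zero, $k^{-1}\sum_{l<k}|\hat e_{lk}-e_l'|\to0$. Put
$$g_k(y)=\frac1{k-1}\sum_{l<k}\hat e_{lk}\exp(-|y-D_l'|^2),\qquad\gamma_k=\frac1{k-1}\sum_{l<k}\hat e_{lk}\,g_k(D_l').$$
Let $\hat s_k^2$ be twice the empirical variance of $g_k(D_l')$, $l<k$. We have $|g_k|\le3$, and the strong law in the separable Banach space $C_0(\mathbb R^2)$ gives $g_k\to g$ uniformly. Hence $\gamma_k\to\gamma$ and $\hat s_k^2\to s^2$ almost surely.

*The dose rule.* Let $c_k$ be the ratio
$$\frac{\gamma_k}{3\hat f_k\hat s_k^2\{\tilde\theta_k-B(\tilde\theta_k)\}},$$
truncated to $[-b_k,b_k]$. Move the dose at site 1 by (4), with
$$d_k=c_k\{g_k(D_k)-g_k(D_k')\}.$$
Set $d_k=0$ if any ingredient is undefined. This rule uses only the responses, $\tau$ and $B$.

*Its effect.* Site 2 contributes $m_k(1+o(1))$ to $S_{xx}$. By lemma 6, $\lambda_n\to\infty$ for every $F$ and $\beta_0$. Together with $\tilde\theta_k\to\theta_0$, this proves the first property.

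Now suppose that $F$ is not an ALD and that $\delta=B(\theta_0)-\theta_0\ne0$. Then $c_k\to c_\infty=-\gamma/(3f_0s^2\delta)$. The $d_k$ are martingale differences with $|d_k|\le6b_k$, and
$$E(d_k^2\mid\mathcal G_{k-1})\to c_\infty^2s^2,\qquad E(d_ke_k\mid\mathcal G_{k-1})\to c_\infty\gamma .$$
Site 2 contributes $O(m_k)=o(\log n)$ to both $S_{xx}$ and $S_{x\psi}$. An incomplete round contributes $O(1)$. Lemma 5 therefore gives
$$\frac{S_{xx}}{\log n}\to3c_\infty^2s^2=\frac{\gamma^2}{3f_0^2s^2\delta^2},\qquad\frac{S_{x\psi}}{\log n}\to-c_\infty\gamma .$$
Thus $S_{x\psi}/(f_0S_{xx})\to\delta$. Lemma 6 gives the limit of the posterior and the bound on $\lambda_n$. □

**Proof of theorem 2(b).** When the working scale equals the true scale, this is close to the result of Hu (1996). We give a proof for all priors satisfying assumption 1.

We use a standard fact (Lovász and Vempala 2007; Kim and Samworth 2016). There are $c,K>0$, depending only on $p$, such that every log-concave density $q$ on $\mathbb R^p$ with mean zero and identity covariance satisfies
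$$q(s)\ge c\quad\text{for }|s|\le1/9,\qquad q(s)\le Ke^{-c|s|}\quad\text{for all }s. \tag{11}$$

Let $\sigma_0$ be the true scale, and draw $\beta_0$ from $N(0,I_p)$. Its conditional density $q_n$ given the data is log-concave. Let $\mu_n$ and $\Sigma_n$ be its mean and covariance. For every $u$ with $|u|=\delta$,
$$\int\sqrt{q_n(b+u)q_n(b-u)}\,db\le E\big\{e^{-\Gamma_n(\delta)/(2\sigma_0)}\mid\text{data at time }n\big\}.$$
The event $\mathcal E$ is determined by the whole data sequence. By lemma 8 and dominated convergence for conditional expectations, the right side tends to zero almost surely on $\mathcal E$.

If $\Sigma_n$ has an eigenvalue of at least $(18\delta)^2$, take $u$ along its eigenvector. Then (11) bounds the left side below by a positive constant. As $\delta$ is arbitrary, $\Sigma_n\to0$ on $\mathcal E$. By martingale convergence, $\beta_0$ has zero conditional variance given all the data on $\mathcal E$, and $\mu_n\to\beta_0$ there.

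It remains to pass from $q_n$ to $\Pi_n$. Put $s=\Sigma_n^{-1/2}(\beta-\mu_n)$ and $\Lambda_n(\beta)=L_n(\beta-\beta_0)-L_n(\mu_n-\beta_0)$. The logarithm of the normal prior density is bounded on $|\beta-\mu_n|\le1$. So for large $n$, (11) gives
$$\Lambda_n\ge-K\quad\text{for }|s|\le1/9,\qquad\Lambda_n\le K-c|s|\quad\text{for }|\beta-\mu_n|\le1 .$$
On the boundary of the latter ball, $|s|\to\infty$ uniformly. By concavity, $\Lambda_n\le K-c|s|/2$ everywhere. Under assumption 1, the laws of $s$ under $\Pi_n$ are therefore tight. Since $\Sigma_n\to0$ and $\mu_n\to\beta_0$, the posterior is consistent. Fubini's theorem completes the proof. □

**Proof of theorem 3.** On $\mathcal E_{\log}$, conditions (i) and (iii) of lemma 2 are immediate. Lemma 3 with $g=\psi$ gives condition (ii). Hence
$$R_n=\frac{\|S_n\|_{n*}^2}{f_0^2\log n}+o(1),$$
and lemma 3 gives the upper bound in (a).

For the upper bound in (b), write $\psi=\xi+(f_0/J)\ell$. For almost every $\beta_0$, the contribution of $\ell$ is negligible by lemma 4. Lemma 3 with $g=\xi$, together with (10), gives the constant $(p-1)(v-J^{-1})$.

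For the lower bound in (b), use the dose model. In each round treat a cohort of $m$ subjects at each of the $p-1$ sites. Move each site's dose by (4), with $d_k=b_kE(e_k\mid D_k)$ computed from that site's cohort. This is a function of the responses alone. We have $Ed_k^2=b_k^2s_m^2$ and $E(d_ke_k)=b_ks_m^2$, and $s_m>0$ for large $m$. Since $\sum_{j\le k}b_j^r/j\sim b_k^r\log k$ for $r=1,2$, lemma 5 gives
$$S_{xx}\sim(p-1)\,m\,s_m^2b_k^2\log n,\qquad S_{x\psi}\sim-(p-1)\,s_m^2b_k\log n .$$
By lemma 6, $\mathcal E_{\log}$ holds and $R_n\to(p-1)s_m^2/(mf_0^2)$, almost surely and for every $\beta_0$. Choose $m$ large and apply lemma 7(b).

For attainment in (a), use the same scheme with $m=1$ and $d_k=b_k\psi(Y-X^T\beta^*)$. Here $(X,Y)$ is the site's observation in round $k$, and $\beta^*$ is the given parameter value. When $\beta_0=\beta^*$, the calculation holds with $s_m^2$ replaced by $\tau(1-\tau)$. □

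**Remark 1.** The proof of lemma 2 also places every maximizer of $L_n$ within $o(\sqrt{\log n})$ of $\hat t_n$ in the norm $\|\cdot\|_n$. The classical regression quantile estimator therefore has the same wrong limit in theorem 2(a).

## 5 Other Working Likelihoods

Replacing the ALD by another fixed log-concave working density with Lipschitz logarithm, or by the normal density, does not remove the problem. In this section $\rho$ is either a convex Lipschitz function with left derivative $\psi$, or $\rho(z)=z^2/2$ with $\psi(z)=z$. The errors are i.i.d. and satisfy, for some $f_0>0$,
$$E\psi(Z_1)=0,\qquad0<E\psi(Z_1)^4<\infty,\qquad E\psi(Z_1-u)=-f_0u+o(u)\quad(u\to0). \tag{12}$$
The posterior is (2) with this $\rho$, a fixed $\sigma$, and $\pi$ as in assumption 1.

**Theorem 4.** *Let (12) hold. Suppose that the errors do not have a density proportional to $e^{-\rho/\sigma_0}$ for any $\sigma_0>0$. For every $p\ge2$ and $\delta\ne0$ there is a design for the dose model, depending on the error law, with the following properties. The law of the doses does not depend on $\beta_0$. For every $\beta_0$, almost surely, $\lambda_n$ has exact order $\log n$ and the posterior of $\theta$ concentrates at $\theta_0+\delta$.*

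*Proof.* For Lipschitz $\rho$, rescale so that $|\psi|\le1$. The proof of lemma 2 uses only convexity, this bound and (12). For quadratic $\rho$, the left side of (5) is zero. So lemmas 2 and 6 hold in both cases.

We claim that $s_m>0$ for some $m$. Otherwise (9) holds for every $m$. As in lemma 7, the set $N$ contains an interval around zero on which $\varphi\ne0$. Every real number can be written as $-(u_1+\dots+u_{m-1})$ with the $u_j$ in this interval, for some $m$. Thus (9) gives $N=\mathbb R$. The last step of lemma 7(a) then produces a density proportional to $e^{-\rho/\sigma_0}$, a contradiction.

Use cohorts of this size $m$ at every site. Apply (4) with $d_k=c_*E(e_k\mid D_k)$, where $c_*=-1/(mf_0\delta)$. The doses are functions of the errors alone. By lemma 5,
$$S_{xx}\sim(p-1)\,m\,c_*^2s_m^2\log n,\qquad S_{x\psi}\sim-(p-1)\,c_*s_m^2\log n .$$
Incomplete rounds are negligible even when $\psi$ is unbounded, because $x_{k+1}-\bar x_k=O(k^{-1/3})$ and $\psi(Z_n)=o(n^{1/4})$ almost surely. Hence $S_{x\psi}/(f_0S_{xx})\to\delta$, and lemma 6 applies. □

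For the check loss, theorems 2(b) and 4 give the equivalence announced in the introduction.

**Corollary 1.** *Let $p\ge2$ and let assumptions 1 and 3 hold, with $\sigma$ fixed. The following statements are equivalent.*

*(i) For every design and almost every $\beta_0$, the ALD posterior is consistent almost surely on $\mathcal E$.*

*(ii) The error law is an ALD.*

For the quadratic loss, $\beta_0+\hat t_n$ is the least squares estimator. The proof of theorem 4 therefore supplies a converse to the theorem of Sternby (1977). Among nondegenerate, centred i.i.d. errors with a finite fourth moment, only normal errors make least squares consistent on $\mathcal E$ under every design at almost every parameter, when $p\ge2$.

## 6 Conclusion

With bounded, sequentially chosen covariates, the ALD posterior remains consistent when the information in every direction grows faster than $\log n$. Without that condition, having the right Kullback–Leibler minimizer at every observation is not enough. The working score must also be efficient, since a design can turn inefficiency into bias. Theorem 3 gives the exact amount for smooth error densities.

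The designs that cause failure are adversarial, and their effect builds up on a logarithmic time scale. We do not claim that standard dose-finding rules behave in this way. The results do show that a Bayesian who uses a working likelihood cannot ignore how the covariates were chosen. Forced exploration of slightly more than logarithmic order restores consistency, but it does not by itself validate sandwich credible sets.

## References

Chen, K., Hu, I., and Ying, Z. (1999). "Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs." *The Annals of Statistics*, 27: 1155–1163.

de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). "Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws." *The Annals of Probability*, 32: 1902–1933.

Doob, J. L. (1949). "Application of the theory of martingales." In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS, Paris.

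Esponda, I. and Pouzo, D. (2016). "Berk–Nash equilibrium: a framework for modeling agents with misspecified models." *Econometrica*, 84: 1093–1130.

Grünwald, P. and van Ommen, T. (2017). "Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it." *Bayesian Analysis*, 12: 1069–1103.

Hu, I. (1996). "Strong consistency of Bayes estimates in stochastic regression models." *Journal of Multivariate Analysis*, 57: 215–227.

Kadane, J. B., Schervish, M. J., and Seidenfeld, T. (1996). "Reasoning to a foregone conclusion." *Journal of the American Statistical Association*, 91: 1228–1235.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1965). "On a characterization of the normal law based on a property of the sample average." *Sankhyā A*, 27: 405–406.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. (2021). "Near-optimal inference in adaptive linear regression." arXiv:2107.02266.

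Kim, A. K. H. and Samworth, R. J. (2016). "Global rates of convergence in log-concave density estimation." *The Annals of Statistics*, 44: 2756–2779.

Kumar, P. R. (1990). "Convergence of adaptive control schemes using least-squares parameter estimates." *IEEE Transactions on Automatic Control*, 35: 416–424.

Lai, T. L. and Wei, C. Z. (1982). "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems." *The Annals of Statistics*, 10: 154–166.

Lattimore, T. (2023). "A lower bound for linear and kernel regression with adaptive covariates." *Proceedings of the 36th Conference on Learning Theory*.

Lovász, L. and Vempala, S. (2007). "The geometry of logconcave functions and sampling algorithms." *Random Structures and Algorithms*, 30: 307–358.

Nassiri-Toussi, K. and Ren, W. (1994). "On the convergence of least squares estimates in white noise." *IEEE Transactions on Automatic Control*, 39: 364–368.

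Port, S. C. and Stone, C. J. (1974). "Fisher information and the Pitman estimator of a location parameter." *The Annals of Statistics*, 2: 225–247.

Rootzén, H. and Sternby, J. (1984). "Consistency in least-squares estimation: a Bayesian approach." *Automatica*, 20: 471–475.

Sriram, K. (2015). "A sandwich likelihood correction for Bayesian quantile regression based on the misspecified asymmetric Laplace density." *Statistics and Probability Letters*, 107: 18–26.

Sriram, K. and Ramamoorthi, R. V. (2018). "On posterior concentration rates for Bayesian quantile regression based on the misspecified asymmetric Laplace likelihood." arXiv:1812.03652.

Sriram, K., Ramamoorthi, R. V., and Ghosh, P. (2013). "Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density." *Bayesian Analysis*, 8: 479–504. Corrected version, 2017.

Sternby, J. (1977). "On consistency for the method of least squares using martingale theory." *IEEE Transactions on Automatic Control*, 22: 346–352.

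Woodroofe, M. (1989). "Very weak expansions for sequentially designed experiments: linear models." *The Annals of Statistics*, 17: 1087–1102.

Yang, Y., Wang, H. J., and He, X. (2016). "Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood." *International Statistical Review*, 84: 327–344.

Yu, K. and Moyeed, R. A. (2001). "Bayesian quantile regression." *Statistics and Probability Letters*, 54: 437–447.
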